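# A Greedy Proof That Equalized Odds Is Compatible with Resource Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gölz, Kahng, and Procaccia showed that a limited resource can be allocated with the highest efficiency that equalized odds permits, in such a way that no agent loses when the supply grows. Their proof characterizes the achievable error rates geometrically, constructs the curve of optimal rates, and implements this curve in each group by recursively rearranging polygonal chains. We prove the same theorem without any of these steps. We pour out the resource by a greedy rule that changes the error rates of all groups at the same speed. At every moment, some group has been served strictly from the top down, and this alone certifies optimality. The proof is self-contained and covers any number of groups, including degenerate ones.

## 1 Introduction

Institutions that hand out loans or scholarships often make commitments before their budget is final. If more money arrives, they would like to add to the awards already made without taking anything back. In fair division, this requirement is called *resource monotonicity*. Without other constraints, it is easy to meet: serve the applicants in order of merit. It is less clear what to do under *equalized odds* [8], which requires all protected groups to have the same true positive rate and the same false positive rate. An optimal allocation may then have to pass over strong applicants in favor of weaker ones, and such choices must be coordinated across all budgets.

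Gölz, Kahng, and Procaccia [7, Theorem 2] proved that this coordination is always possible, at no loss relative to the best equalized-odds allocation. This is the main positive result of their paper, and the one with a substantial proof. (Their impossibility results for consistency and population monotonicity have short proofs, which we do not revisit.) The argument first determines the region of error rates that each group can achieve, and then traces the border of the intersection of these regions. Finally, it cuts up and reorders each group's own border so that it passes through the corners of the common one. Each cut is located by the intermediate value theorem, and one must check afterwards that the remaining curves still lie one below the other. We ask: *Can an optimal, resource-monotone rule be built without first finding the optimal error rates?*

We show that it can. Our rule repeatedly identifies the group whose best remaining applicants are weakest, and serves these applicants. Every other group imitates them by mixing its own two closest kinds of remaining applicants. The analysis consists of three short observations:

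1. An equalized-odds allocation is optimal as soon as a single nondegenerate group is served from the top down (Lemma 1).
2. Imitation is always possible, because the remaining applicants have the same average quality in all groups (Lemma 2).
3. The group being imitated has been served from the top down, because it never had a reason to reach below its best remaining applicants (Lemma 3).

Several ingredients come from earlier work. Lemma 1 is the Neyman–Pearson argument [9], applied to one group. That the optimum lies on the ROC curve of some group is familiar from Hardt, Price, and Srebro [8] and from [7]. Distributing a good continuously over time is in the spirit of the eating algorithm of Bogomolnaia and Moulin [6]. The step of matching a given value by its two nearest remaining neighbors appears in an algorithm of Bérard and Juillet [2, Section 2.3] for coupling two measures in convex order, which builds on Beiglböck and Juillet [1]. That algorithm takes its target measure as input, and its correctness rests on the preservation of the convex order [1, Lemma 2.8].

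We know of no published proof of the theorem other than the original. One could also derive it from Blackwell's theorem on two-state experiments [4], together with the fact that these experiments form a lattice [3, Section 4; see also 5]. This route still constructs the intersection of the regions, and it moves the implementation problem into the cited theorem. Our contribution is to choose the target greedily and to read optimality off a single group. With this choice, there is no target curve or measure to construct and no dominance relation to preserve. None of the results cited above is used in the proof.

## 2 The Model

We work in the model of [7]. There are finitely many groups $g$, each consisting of *positive* and *negative* agents. A calibrated classifier splits each group into finitely many *buckets* $(g,p)$, where $p\in[0,1]$. Bucket $(g,p)$ has size $d_g^p>0$, and a fraction $p$ of its agents is positive. The numbers of positive and negative agents in $g$ are
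$$D_g^+:=\sum_p p\,d_g^p \qquad\text{and}\qquad D_g^-:=\sum_p(1-p)\,d_g^p .$$
As in [7], the totals $D^+:=\sum_g D_g^+$ and $D^-:=\sum_g D_g^-$ are assumed to be positive. Let $D:=D^++D^-$.

We call a group *mixed* if it has agents of both types, and *pure* otherwise. A pure group consists of one bucket, with $p=0$ or $p=1$.

### 2.1 Allocations

An *allocation* $\ell$ gives $\ell_g^p\in[0,d_g^p]$ units of a divisible good to each bucket, shared equally among its members. The positive and negative agents of $g$ receive
$$L_g^+:=\sum_p p\,\ell_g^p \qquad\text{and}\qquad L_g^-:=\sum_p(1-p)\,\ell_g^p$$
units, respectively. The *cardinality* of $\ell$ is $\sum_{g,p}\ell_g^p$, and its *efficiency* is $\sum_g L_g^+$.

Group $g$ has a *threshold allocation* if, for some $p^*\in[0,1]$, its buckets with $p>p^*$ are full ($\ell_g^p=d_g^p$) and its buckets with $p<p^*$ are empty ($\ell_g^p=0$).

### 2.2 Equalized Odds

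The *signature* of a mixed group $g$ is the pair $(L_g^+/D_g^+,\,L_g^-/D_g^-)$. An allocation satisfies *equalized odds* if there is a common signature $(x,y)$ such that $L_g^+=xD_g^+$ and $L_g^-=yD_g^-$ for all groups, mixed or pure. For such an allocation,
$$\text{efficiency}=D^+x,\qquad \text{cardinality}=D^+x+D^-y. \tag{1}$$

### 2.3 Resource Monotonicity

An *allocation algorithm* takes the buckets and a budget $k\in[0,D]$, and returns an allocation of cardinality $k$. It is *resource monotone* if, for any fixed buckets, every $\ell_g^p$ is a nondecreasing function of $k$.

## 3 A Certificate of Optimality for Equalized Odds

Under equalized odds, an improvement to the whole allocation must be an improvement inside every mixed group. It is therefore enough to find one group that cannot be improved.

**Lemma 1.** *Let $\ell$ satisfy equalized odds and give a threshold allocation to some mixed group $h$. Then no equalized-odds allocation of the same cardinality is more efficient.*

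*Proof.* Suppose that $\hat\ell$ is such an allocation, and let $(x,y)$ and $(\hat x,\hat y)$ be the two signatures. By Eq. (1), $\hat x>x$ and $\hat y<y$. If $p^*$ is the threshold of $h$, then
$$0<(1-p^*)\,D_h^+(\hat x-x)-p^*D_h^-(\hat y-y)=\sum_p (p-p^*)\,(\hat\ell_h^p-\ell_h^p),$$
where the equality uses $(1-p^*)\,p-p^*(1-p)=p-p^*$. But no term of the sum is positive, since $\ell$ fills the buckets with $p>p^*$ and leaves those with $p<p^*$ empty. $\square$

## 4 Combining Equalized Odds with Resource Monotonicity

We now fill the buckets gradually, so that Lemma 1 applies at every moment. In Sections 4.1 and 4.2, we assume that a mixed group exists and consider only the mixed groups. Pure groups return in Section 4.3.

### 4.1 The Greedy Process

To compare buckets across groups, define the *weight* and the *quality* of bucket $(g,p)$ by
$$w_g^p:=\frac{p}{D_g^+}+\frac{1-p}{D_g^-}>0,\qquad q_g^p:=\frac{p/D_g^+}{w_g^p}\in[0,1].$$
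Within a group, quality increases strictly with $p$, since its odds are those of $p$ multiplied by $D_g^-/D_g^+$. We call $1/w_g^p$ units of the good a *dose* for this bucket. By definition,
$$\text{a dose to a bucket of quality } q \text{ adds } (q,\,1-q) \text{ to the signature of its group.} \tag{2}$$

A bucket is *open* if it is not full. Starting from the empty allocation, we repeat the following round for as long as some bucket is open.

1. Find the highest quality of an open bucket in each group. The smallest of these numbers is the *level* $\tau$ of the round. Any group that attains it is a *bottleneck*.
2. In each group, select the open bucket with the largest quality $a\le\tau$ and the open bucket with the smallest quality $b\ge\tau$. These may be the same bucket. Choose $\lambda\in[0,1]$ with $\tau=\lambda a+(1-\lambda)\,b$.
3. In all groups simultaneously, pour into the two selected buckets at rates of $\lambda$ and $1-\lambda$ doses per unit of time, respectively. End the round as soon as an open bucket becomes full.

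For an example, let Group 0 have buckets $p=\frac34,\frac14$ of sizes $8,8$, and let Group 1 have buckets $p=1,\frac12,0$ of sizes $2,12,2$. Here $q_g^p=p$, and all doses have the same size. Table 1 shows the process. Group 0 departs from a threshold allocation during the second round, but it has one again by the time it next becomes the bottleneck.

| Round | Level | Bottleneck | Group 0 | Group 1 | Signature |
|---|---|---|---|---|---|
| 1 | $3/4$ | Group 0 | $(4,0)$ | $(2,2,0)$ | $(3/8,\,1/8)$ |
| 2 | $1/2$ | Group 1 | $(8,4)$ | $(2,10,0)$ | $(7/8,\,5/8)$ |
| 3 | $1/4$ | Group 0 | $(8,8)$ | $(2,12,2)$ | $(1,\,1)$ |

Table 1: Allocations and signatures at the end of each round.

### 4.2 Two Properties of the Process

**Lemma 2.** *The process is well defined, keeps the signatures of all groups equal, and fills all buckets in finitely many rounds.*

*Proof.* Suppose that a round begins with a common signature $(x,y)$, as the first round does. Let $r_g^p\ge0$ be the (possibly fractional) number of doses that bucket $(g,p)$ still lacks. Filling all of $g$ would bring its signature to $(1,1)$, so Eq. (2) gives
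$$\sum_p r_g^p=2-x-y\qquad\text{and}\qquad\sum_p r_g^p\,q_g^p=1-x .$$
Neither sum depends on $g$. Since some group has an open bucket, all groups do, and the $r$-weighted average quality of the open buckets is the same number $\mu$ in every group.

A maximum is at least an average, so $\tau\ge\mu$. Hence every group has an open bucket of quality at most $\mu\le\tau$. By the definition of $\tau$, it also has one of quality at least $\tau$. Thus Step 2 can be carried out.

By Eq. (2), every signature moves with velocity $(\tau,1-\tau)$ during Step 3, so the signatures stay equal. Each round fills at least one more bucket, so the process ends with all buckets full. $\square$

**Lemma 3.** *Throughout a round, including its endpoints, any bottleneck of that round has a threshold allocation.*

*Proof.* Let $h$ be a bottleneck, and let $(h,p^*)$ be its best open bucket at the start of the round. The quality of this bucket is the level $\tau$, and the buckets of $h$ with $p>p^*$ are full.

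Consider this round or any earlier one, and let $\tau'$ be its level. Since full buckets stay full, the highest open quality of each group never increases, so $\tau'\ge\tau$. For the same reason, $(h,p^*)$ was open when that round began. It was therefore a candidate for the lower bucket in Step 2, and the qualities selected in $h$ satisfied $b\ge a\ge\tau$. It follows that no bucket of $h$ with $p<p^*$ has ever received anything. $\square$

### 4.3 The Allocation Algorithm

It remains to stop the process when the budget runs out.

**Theorem 4** (Gölz, Kahng, and Procaccia [7, Theorem 2])**.** *Some resource-monotone algorithm returns, for all buckets and all $k\in[0,D]$, an equalized-odds allocation whose efficiency is maximum among the equalized-odds allocations of cardinality $k$.*

*Proof.* Suppose first that a mixed group exists, and run the process on the mixed groups. When their common signature is $(x,y)$, give $x$ to each positive agent in a pure group and $y$ to each negative agent in a pure group. By Lemma 2, the resulting allocation satisfies equalized odds at all times. It moves continuously from the empty allocation to the full one, and no bucket's share ever decreases.

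Given $k$, return the allocation at the first moment when its cardinality is $k$. The process does not depend on $k$, and a larger budget stops it later, so this algorithm is resource monotone. By Lemma 3, some mixed group has a threshold allocation in the output. By Lemma 1, the output is optimal.

If all groups are pure, give $\min\{1,k/D^+\}$ to each positive agent and $\max\{0,(k-D^+)/D^-\}$ to each negative agent. This allocation has cardinality $k$, satisfies equalized odds, and is nondecreasing in $k$. Its efficiency is $\min\{k,D^+\}$, which no allocation of cardinality $k$ exceeds. $\square$

## 5 Discussion

The original proof starts from the optimal signatures and has to work for monotonicity. We start from a process that is monotone by construction, and verify optimality afterwards. This order is easier because implementing a prescribed curve requires control over its entire remainder in every group, whereas certifying optimality requires only one group at one moment. The characterization of the achievable region [7, Theorem 1] gives way to the single inequality in Lemma 1. The rearrangement lemma [7, Lemma 5], and the integrals that turn rearranged curves into allocations, give way to a comparison of averages and the fact that full buckets stay full.

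The proof also yields a direct algorithm. With $n$ buckets, there are at most $n$ rounds, each of which takes $O(n)$ arithmetic operations. The allocations at the ends of the rounds describe the rule for all budgets at once, by linear interpolation. The curve of optimal signatures, which [7] computes in advance, appears as a by-product: it is the path traced by $(x,y)$.
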